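# Super-Bit Codes Have Asymptotically Maximal Entropy on Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-Bit locality-sensitive hashing (SBLSH) orthogonalizes the vectors of sign-random-projection LSH (SRP-LSH) in batches. Its known guarantees concern one pair of points at a time. We ask about the whole data set: which hyperplanes, placed without knowing the orientation of the data, give the code of largest entropy? To leading order, the answer does not depend on the data. For every distribution on the sphere in $\mathbb R^d$ and every $N\le d$, no randomly rotated arrangement of $N$ hyperplanes exceeds the entropy of one Super-Bit of depth $N$ by more than $CN^{1-c}$, where $C,c>0$ are absolute constants. Consequently, for almost every item of any database, a Super-Bit gives the smallest typical bucket up to a factor $e^{o(N)}$. We also determine when SBLSH gains a constant amount of entropy per bit over SRP-LSH. This happens exactly when the depth is a constant fraction of the dimension and lengthening the SRP-LSH code would still add entropy at a constant rate.

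## 1 Introduction

A binary hash code is used both to estimate similarities and to divide a database into buckets. SRP-LSH [2] records the signs of $K$ independent random projections. Ji, Li, Yan, Zhang and Tian [8] introduced SBLSH, in which the projections form $L$ independent batches of $N$ orthonormal vectors, with $K=NL$ and $N\le d$. One batch is a *Super-Bit*, and $N$ is its *depth*. They proved that the angle estimate remains unbiased and has smaller variance for angles in $(0,\pi/2]$. They explained the improvement by saying that orthogonality makes the code more informative.

We take this explanation literally and study the information that the code carries about a data point.

### 1.1 The Entropy of a Hyperplane Code

Let $X$ have an arbitrary distribution $\mu$ on the unit sphere of $\mathbb R^d$. Let $W$ be a random list of affine hyperplanes, independent of $X$, and let $h_W(x)$ record the side of each hyperplane on which $x$ lies. The **code entropy** is

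$$\mathcal H_W(\mu)=H(h_W(X)\mid W)=I(X;h_W(X)\mid W).$$

If $\mu$ is uniform on a database of $n$ items, then $\log n-\mathcal H_W(\mu)$ is the expected logarithm of the size of a random item's bucket.

We call $W$ **oblivious** if its law is invariant under orthogonal maps of $\mathbb R^d$. The angles between its hyperplanes and their offsets are unrestricted, and may be tuned to the shape of $\mu$. We write $\mathcal H_{N,K}(\mu)$ for SBLSH with depth $N$ and length $K$, so that $\mathcal H_{1,K}(\mu)$ refers to SRP-LSH.

For uniform data, the bits of a Super-Bit are independent and fair, so it is clearly optimal. For other data, the bits given $W$ are biased and dependent, and the entropy involves collisions among arbitrarily many points. One might expect different arrangements to suit different data. We prove two results that hold for every $\mu$.

- Every oblivious list of $N\le d$ hyperplanes satisfies $\mathcal H_W\le\mathcal H_{N,N}+CN^{1-c}$ (Theorem 1).
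- Put $\alpha=N/d$ and $\eta=(\mathcal H_{1,2K}-\mathcal H_{1,K})/K$. Up to $CN^{-c}$, the gain per bit of SBLSH over SRP-LSH lies between $c\alpha\eta^4$ and $\min\{2\eta,C\sqrt\alpha\}$ (Theorem 2).

The proofs replace the hyperplanes by orthogonal ones, one at a time. The main step hides the normal of an existing hyperplane among the unused directions. This costs only $O(\log N)$ information. It lets us predict an existing bit almost as well as a new orthogonal bit can be predicted.

## 2 The Entropy of Super-Bit Codes

Logarithms are natural, signs take values $\pm1$, $h_2$ is the binary entropy, and $\Phi$ is the normal distribution function. $P_F$ is the orthogonal projection onto $F$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We assume that $N$ is large, since the error terms $CN^{1-c}$ and $CN^{-c}$ cover bounded $N$.

Fix $\delta\in(0,1/4)$. We use three conventions for errors.

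- A number is **negligible** if its absolute value is at most $C\delta^{-C}N^{-c}$.
- For random variables, $A\approx A'$ means that $\mathbb E\min(1,|A-A'|)$ is negligible.
- The symbol $\varepsilon$ denotes an error bounded by $C\sqrt\delta$ plus a negligible number.

At the end we take $\delta$ to be a sufficiently small negative power of $N$, meaning $\delta=N^{-c_0}$ with $c_0>0$ small. Then $|\varepsilon|\le CN^{-c}$.

Let $U$ be a Haar orthogonal matrix and let $R\sim\chi_d$, with $X,U,R$ independent. Put

$$\tilde X=RX,\qquad Z=U\tilde X\sim\mathcal N(0,I_d).$$

The signs of $Z_1,\dots,Z_N$ form a Super-Bit. For the analysis only, we reveal a weak noisy copy of the data:

$$Y=(t,Y_t),\qquad Y_t=\sqrt{t/d}\,\tilde X+\xi.$$

Here $t$ is uniform on $[0,T]$ with $T=\delta N$, $\xi\sim\mathcal N(0,I_d)$, and both are independent of everything else. The Gaussian capacity bound gives $I(\tilde X;Y)\le T/2$. Hence any discrete code $B$ computed from $\tilde X$ and independent randomness $W$ satisfies

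$$H(B\mid W)-T/2\le H(B\mid W,Y)\le H(B\mid W).\tag{1}$$

### 2.1 The Entropy of a New Bit

This subsection shows that, given $Y$, a single number governs the entropy of a new bit. An **observation** is a random variable $D$ such that $(\tilde X,D)$ is independent of $(t,\xi)$.

**Lemma 1.** *Let $D$ be an observation and $m=\mathbb E[\tilde X\mid D,Y]$.*

*(a) Let $D'$ be a function of $D$ with $I(\tilde X;D\mid D')\le\log(2N+2)$, and let $m'=\mathbb E[\tilde X\mid D',Y]$. Then $\mathbb E\|m-m'\|^2/d$ is negligible.*

*(b) Let $\Pi$ be a $D$-measurable orthogonal projection of fixed rank $n\ge\delta d$, with $\|\Pi\tilde X\|^2\sim\chi^2_n$. Define its **overlap** as $q=\min(1,\|\Pi m\|^2/n)$. Let $\tilde X'$ be a conditionally independent copy of $\tilde X$ given $(D,Y)$. Then each of*

$$\frac{\|\Pi\tilde X\|^2}{n}-1,\qquad\frac{\|\Pi m\|^2}{n}-q,\qquad\frac{\langle\Pi\tilde X,m\rangle}{n}-q,\qquad\frac{\langle\Pi\tilde X,\tilde X'\rangle}{n}-q$$

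*has negligible $L^1$ norm.*

*Proof.* Let $\Sigma_t=\operatorname{Cov}(\tilde X\mid D,Y_t)$ for fixed $t$. We use the Gaussian channel identities [6, 14]

$$\frac{\partial}{\partial t}I(\tilde X;Y_t\mid D)=\frac{\mathbb E\operatorname{tr}\Sigma_t}{2d},\qquad\frac{\partial}{\partial t}\mathbb E\operatorname{tr}\Sigma_t=-\frac{\mathbb E\|\Sigma_t\|_{HS}^2}{d}.$$

Apply the first to $D'$ and to $D$, subtract, and integrate over $[0,T]$. This gives

$$\mathbb E\|m-m'\|^2=\frac{2d}{T}I(Y_T;D\mid D')\le\frac{2d}{T}I(\tilde X;D\mid D'),$$

which proves (a).

Integrating the second identity gives $\mathbb E\|\Sigma\|_{HS}^2\le d^2/T$ for $\Sigma=\operatorname{Cov}(\tilde X\mid D,Y)$. Therefore

$$\mathbb E\langle\Pi(\tilde X-m),\tilde X'-m\rangle^2\le d^2/T,\qquad\mathbb E|\langle\tilde X-m,\Pi m\rangle|\le\mathbb E\big[\|\Sigma\|_{HS}^{1/2}\|m\|\big]\le dT^{-1/4}.$$

The first quantity in (b) has $L^1$ norm at most $\sqrt{2/n}$. So does the second, by Jensen's inequality. The last two follow by expanding around $m$. $\square$

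For independent standard normal variables $G,G'$, define

$$\varphi(q)=H\big(\operatorname{sgn}(\sqrt q\,G+\sqrt{1-q}\,G')\mid G\big),\qquad 0\le q\le1.$$

**Lemma 2.** *In the setting of Lemma 1(b), let $g\sim\mathcal N(0,I_d)$ be independent of everything else. Then $H(\operatorname{sgn}\langle g,\Pi\tilde X\rangle\mid g,D,Y)-\mathbb E\varphi(q)$ is negligible.*

*Proof.* Let $x,x',\hat m$ be unit vectors in the directions of $\Pi\tilde X,\Pi\tilde X',\Pi m$. Given $(g,D,Y)$, let $v$ be the mean of $\operatorname{sgn}\langle g,x\rangle$, and let $v_0$ be the mean of $\operatorname{sgn}(\sqrt q\langle g,\hat m\rangle+\sqrt{1-q}\,G')$.

The signs of two standard normal variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Thus

$$\mathbb E(v-v_0)^2=\tfrac2\pi\mathbb E\big[\arcsin\langle x,x'\rangle-2\arcsin(\sqrt q\langle x,\hat m\rangle)+\arcsin q\big].$$

By Lemma 1(b), the first two arguments are $\approx q$. Since $\arcsin$ is $\frac12$-Hölder, $v\approx v_0$. The two quantities being compared are $\mathbb Eh_2(\frac{1+v}2)$ and $\mathbb Eh_2(\frac{1+v_0}2)$, and $h_2$ is also $\frac12$-Hölder. $\square$

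With $\Pi=I$, Lemma 2 gives the entropy of a new SRP-LSH bit. It also covers a new orthogonal bit, as follows. Let $F$ be a fixed subspace of dimension at least $\delta d$. Consider an observation $D=(S,U,B)$, where $(\tilde X,S)$ is independent of $U$ and $B$ is a function of $P_{F^\perp}Z$. Let $q_F$ be the overlap of $\Pi=U^TP_FU$.

Then $\langle g,\Pi\tilde X\rangle=\langle P_FUg,Z\rangle$, and $P_FUg$ is an independent Gaussian vector in $F$. Multiplying $U$ by an orthogonal map of $F$ preserves its law and leaves $B$ unchanged, so all directions in $F$ give the same entropy. Hence, for every unit vector $e\in F$,

$$H(\operatorname{sgn}\langle e,Z\rangle\mid D,Y)-\mathbb E\varphi(q_F)\quad\text{is negligible.}\tag{2}$$

### 2.2 Optimality

We now turn to a direction $w$ on which the code already depends, possibly through all of its bits. The next lemma estimates $\langle w,Z\rangle$ with the same accuracy as an unused coordinate.

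**Lemma 3.** *Let $\dim F=n\ge\delta d$, let $w\perp F$ be a unit vector, and put $z=\langle w,Z\rangle$. Let $B$ and $b$ be discrete functions of $P_{F^\perp}Z$. Suppose that $b$ is a bit and that $B$ takes at most $N+1$ values on each line parallel to $w$. Let $q=q_F$ be the overlap for $D=(U,B,b)$.*

*Then there are functions $u\in\mathbb R$ and $\tilde q\in[0,1]$ of $(U,B,Y)$, and a standard normal variable $z'$ independent of $(Z,\tilde q)$ on an enlarged probability space, such that*

$$\tilde q\approx q,\qquad u\approx\tilde qz+\sqrt{\tilde q(1-\tilde q)}\,z'.$$

*Proof.* Let $F'=F\oplus\mathbb Rw$, $U_0=P_{F'^\perp}U$ and $D'=(U_0,B)$. Given $\tilde X$ and $U_0$, the code $B$ depends only on $z$. Since $\tilde X$ is independent of $U$,

$$I(\tilde X;U\mid U_0,B)\le I(\tilde X,B;U\mid U_0)\le H(B\mid\tilde X,U_0)\le\log(N+1).$$

The bit $b$ adds at most $\log2$, so Lemma 1(a) applies to $D'$.

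Let $m'=\mathbb E[\tilde X\mid D',Y]$ and $\Pi'=U^TP_{F'}U=I-U_0^TU_0$. Define

$$\tilde q=\min\big(1,\|\Pi'm'\|^2/(n+1)\big),\qquad u=\langle w,Um'\rangle.$$

We have $\|\Pi'm\|^2=\|P_FUm\|^2+\langle w,Um\rangle^2$, and the last term has mean at most $1$. Lemma 1(a) therefore gives $\tilde q\approx q$.

Condition on $\mathcal A=(\tilde X,Y,U_0,Z)$. This determines $m'$ and $\tilde q$. The restriction of $U$ to the range of $\Pi'$ is now a uniformly random isometry onto $F'$, subject to sending $\Pi'\tilde X$ to $Z_*=P_{F'}Z$. Consequently

$$P_{F'}Um'=aZ_*+r\zeta,\qquad a=\frac{\langle\Pi'\tilde X,m'\rangle}{\|Z_*\|^2},\qquad r^2=\|\Pi'm'\|^2-a^2\|Z_*\|^2,$$

where $\zeta$ is uniform on the unit sphere of the $n$-dimensional space $F'\cap Z_*^\perp$. Lemma 1(b), applied to $D'$ and $\Pi'$, gives $a\approx\tilde q$ and $r^2/n\approx\tilde q(1-\tilde q)$.

Take independent $\chi\sim\chi_n$ and $G\sim\mathcal N(0,1)$. The vector $\chi\zeta+GZ_*/\|Z_*\|$ is standard Gaussian in $F'$ and independent of $\mathcal A$. Its coordinate along $w$ is

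$$z'=\chi\langle w,\zeta\rangle+Gz/\|Z_*\|\approx\sqrt n\,\langle w,\zeta\rangle.$$

Substituting into $u=az+r\langle w,\zeta\rangle$ finishes the proof. $\square$

The overlap in Lemma 3 may be correlated with $z$. We remove the effect of this correlation by averaging over many hyperplanes.

**Lemma 4.** *Let $V$ be a subspace and $\tau$ a discrete function of $P_VZ$. Let $w_i\perp V$, $i\in J$, be unit vectors with $|J|\ge\delta N$ and $\sum_{i\in J}w_iw_i^T\preceq\delta^{-3}I$. Put*

$$b_i=\operatorname{sgn}(\langle w_i,Z\rangle+\theta_i),$$

*where each $\theta_i$ is a function of $\tau$. Let $e_1,\dots,e_j$ be orthonormal and perpendicular to $V$ and to all $w_i$, with $|J|+j\le N$. Suppose that the orthogonal complement $F$ of $V$, the $w_i$ and the $e_l$ has dimension at least $\delta d$.*

*Let $B$ consist of $\tau$, the bits $b_i$ and the bits $\operatorname{sgn}\langle e_l,Z\rangle$, and let $B_{-i}$ omit $b_i$. Then for any unit vector $e\in F$, some $i\in J$ satisfies*

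$$H(b_i\mid U,Y,B_{-i})\le H(\operatorname{sgn}\langle e,Z\rangle\mid U,Y,B)+\varepsilon.$$

*Proof.* First consider a scalar problem with fixed $q$ and $\theta$. Let $z,z'$ be independent standard normal variables, $u=qz+\sqrt{q(1-q)}\,z'$ and $b=\operatorname{sgn}(z+\theta)$. Then $u\sim\mathcal N(0,q)$, and $z$ given $u$ is $\mathcal N(u,1-q)$. Therefore

$$H(b\mid u)=\mathbb Eh_2\Big(\Phi\Big(\frac{u+\theta}{\sqrt{1-q}}\Big)\Big)\le\varphi(q),$$

with both sides zero if $q=1$. The inequality holds because $h_2\circ\Phi$ is even and decreasing on $[0,\infty)$, and shifting $u$ lowers the probability of every symmetric interval.

Assign to the event $b=1$ the probability

$$p(u,\theta,q)=\delta+(1-2\delta)\,\Phi\Big(\frac{u+\theta}{\sqrt{1-q+\delta^2}}\Big).$$

The logarithmic loss of this prediction is at most $\log(1/\delta)$. For each value of $b$ it is $C\delta^{-C}$-Lipschitz in $(u,q)$, uniformly in $\theta$. Let $\Lambda(z,\theta,q)$ be its mean over $z'$. Then

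$$|\Lambda(z,\theta,q)-\Lambda(z,\theta,q')|\le C\delta^{-C}(1+|z|)\,|q-q'|^{1/2}.\tag{3}$$

The number $p$ is the exact conditional probability for the bit obtained by flipping $\operatorname{sgn}(z+\theta+\delta G)$ with probability $\delta$. That bit differs from $b$ with probability $O(\delta)$. Exchanging the two bits changes both the expected loss and the conditional entropy by $O(\delta\log(1/\delta))$. Thus

$$\mathbb E_z\Lambda(z,\theta,q)\le\varphi(q)+C\sqrt\delta.\tag{4}$$

Now let $q=q_F$ be the overlap for $D=(U,B)$, and put $z_i=\langle w_i,Z\rangle$. Along a line parallel to $w_i$, the value of $\tau$ is constant and each bit changes at most once. So Lemma 3 applies to $(B_{-i},b_i)$ and supplies $u_i$ and $\tilde q_i\approx q$. Conditional entropy is at most the expected logarithmic loss of any prediction. Using $p(u_i,\theta_i,\tilde q_i)$ and then (3), we obtain

$$H(b_i\mid U,Y,B_{-i})\le\mathbb E\Lambda(z_i,\theta_i,\tilde q_i)+\varepsilon\le\mathbb E\Lambda(z_i,\theta_i,q)+\varepsilon.\tag{5}$$

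The variable $q$ is the same for every $i$, and the vector $(z_i)$ is independent of $\tau$. Gebelein's inequality [5] states that functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$. Also,

$$\frac1{|J|^2}\sum_{i,l\in J}|\langle w_i,w_l\rangle|\le\Big(\frac{\delta^{-3}}{|J|}\Big)^{1/2}\le\delta^{-2}N^{-1/2}.$$

So for each fixed $s\in[0,1]$, the average $|J|^{-1}\sum_i\Lambda(z_i,\theta_i,s)$ has standard deviation at most $C\delta^{-C}N^{-1/4}$ given $\tau$. Sum this bound over a grid of $\lceil N^{1/6}\rceil$ values of $s$, and use (3) between grid points. The expected supremum over $s$ of the deviation from the conditional mean is then at most $C\delta^{-C}N^{-1/12}$.

By (4), the average of (5) over $i$ is at most $\mathbb E\varphi(q)+\varepsilon$. Equation (2) completes the proof. $\square$

**Theorem 1.** *There are absolute constants $C,c>0$ such that for all $N\le d$, every $\mu$, and every oblivious list $W$ of $N$ affine hyperplanes,*

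$$\mathcal H_W(\mu)\le\mathcal H_{N,N}(\mu)+CN^{1-c}.$$

*Proof.* Rotating $W$ by an independent Haar matrix preserves its law. It therefore suffices to treat the bits

$$\operatorname{sgn}(\langle a_i,UX\rangle+s_i)=\operatorname{sgn}(\langle a_i,Z\rangle+Rs_i)$$

for fixed unit vectors $a_i$ and fixed offsets $s_i$.

*Reduction to Lemma 4.* Let $V$ be spanned by the eigenvectors of $\sum_ia_ia_i^T$ with eigenvalue greater than $1/\delta$. Then $\dim V\le\delta N$. Obtain $\tau$ by rounding the coordinates of $P_VZ$, in an orthonormal basis, to the nearest multiple of $\delta$. Then $H(\tau)\le C\delta N\log(1/\delta)$. Write $P_{V^\perp}a_i=\sigma_iw_i$ with $\|w_i\|=1$ and $\sigma_i\ge0$, and approximate the $i$-th bit by

$$b_i=\operatorname{sgn}\big(\langle a_i,\tau\rangle+\sqrt d\,s_i+\mathbf 1_{\{\sigma_i\ge\delta\}}\,\sigma_i\langle w_i,Z\rangle\big).$$

Replacing $R$ by $\sqrt d$ changes a bit with probability $O(d^{-1/4})$. Indeed, $\Pr(|R/\sqrt d-1|>d^{-1/4})\le2d^{-1/2}$, and $\sup_s\Pr(|G+s|\le\lambda|s|)\le C\lambda$ for $\lambda>0$.

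The rounding errors are independent and centered, so the remaining change in the argument has second moment at most $2\delta^2$. It changes the bit with probability $O(\delta^{2/3})$, by Chebyshev's inequality at level $\delta^{2/3}$ and the boundedness of the normal density. Thus each original bit has entropy at most $\varepsilon$ given $b_i$.

The bits with $\sigma_i<\delta$ are functions of $\tau$. Among the others, discard at most $2\delta N+1$ to leave a set $J$ with $|J|\le(1-2\delta)N$. By construction, $\sum_{i\in J}w_iw_i^T\preceq\delta^{-3}I$. For $B=(\tau,(b_i)_{i\in J})$, inequality (1) bounds the original code entropy by

$$H(B\mid U,Y)+\varepsilon N.$$

*Replacement.* While $|J|\ge\delta N$, apply Lemma 4, delete the bit $b_i$ that it supplies, and append $\operatorname{sgn}\langle e,Z\rangle$. The number of bits is unchanged, so throughout the process

$$\dim F\ge d-\delta N-(1-2\delta)N\ge\delta d.$$

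The appended bit has at least as much entropy given $B_{-i}$ as given $B$. By the chain rule, each step lowers $H(B\mid U,Y)$ by at most $\varepsilon$.

The final code consists of $\tau$, fewer than $\delta N$ old bits, and at most $N$ signs along orthonormal directions. Its entropy given $U$ is at most $\mathcal H_{N,N}(\mu)+\varepsilon N$. $\square$

**Corollary 1.** *If $W$ consists of $L$ independent oblivious groups of $N\le d$ hyperplanes and $K=NL$, then $\mathcal H_W\le\mathcal H_{N,K}+CKN^{-c}$. In particular, $\mathcal H_{N',K}\le\mathcal H_{N,K}+CKN^{-c}$ whenever $N'$ divides $N$.*

*Proof.* Replace the groups one at a time. Each time, apply Theorem 1 to the law of $X$ given the other groups and their bits. $\square$

The guarantee also holds item by item. Define $\iota_W(x)=-\mathbb E\log\mu\{y:h_W(y)=h_W(x)\}$, and let $\iota_{SB}$ be this function for one Super-Bit of depth $N$.

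**Corollary 2.** *Under the hypotheses of Theorem 1, $\int(\iota_W-\iota_{SB})_+\,d\mu\le CN^{1-c}$. Hence, for all but a fraction $N^{-c/2}$ of the items of any database, the geometric mean bucket size under a Super-Bit is at most $\exp(CN^{1-c/2})$ times that under $W$.*

*Proof.* Let $A=\{\iota_W>\iota_{SB}\}$ have mass $p>0$, and let $\mu_A$ be $\mu$ conditioned on $A$. Summing over buckets $Q$,

$$\int_A\iota_W\,d\mu-p\,\mathcal H_W(\mu_A)=p\,\mathbb E\sum_Q\mu_A(Q)\log\frac{\mu_A(Q)}{\mu(Q)}\in\big[0,\,p\log(1/p)\big].$$

The same holds for the Super-Bit. Subtract, apply Theorem 1 to $\mu_A$, and use $p\log(1/p)\le1$. The second claim follows from Markov's inequality. $\square$

### 2.3 The Gain over SRP-LSH

This subsection measures what is lost by using independent hyperplanes.

**Lemma 5.** *For $0\le q\le q'\le1$, we have $(q'-q)/\pi\le\varphi(q)-\varphi(q')\le C\sqrt{q'-q}$.*

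*Proof.* Let $\beta$ be a Brownian motion, so that $\varphi(q)=H(\operatorname{sgn}\beta_1\mid\beta_q)$. The martingale $v_q=\mathbb E[\operatorname{sgn}\beta_1\mid\beta_q]$ has $\mathbb Ev_q^2=\frac2\pi\arcsin q$. Pinsker's inequality gives

$$\varphi(q)-\varphi(q')\ge\tfrac12\mathbb E(v_{q'}-v_q)^2\ge(q'-q)/\pi.$$

For the upper bound, note that $f=h_2\circ\Phi$ is Lipschitz and integrable, and

$$\varphi(\cos^2\psi)=\mathbb Ef(G\cot\psi)=\tan\psi\int f(x)\,\Phi'(x\tan\psi)\,dx.$$

The first expression is Lipschitz in $\psi$ on $[\pi/4,\pi/2]$, and the second on $[0,\pi/4]$. Finally, $\arccos\sqrt q$ is $\frac12$-Hölder. $\square$

**Lemma 6.** *Let $k\le(1-\delta)N$. Let $D=(S,U,\operatorname{sgn}Z_1,\dots,\operatorname{sgn}Z_k)$ be an observation, with $(\tilde X,S)$ independent of $U$. Let $H_{ort}$ be the entropy of $\operatorname{sgn}Z_{k+1}$ given $(D,Y)$. Let $H_{ind}$ be the entropy of a new SRP-LSH bit given $(D,Y)$ and its hyperplane. Then*

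$$c\,\frac kd\,H_{ind}^4-\varepsilon\le H_{ort}-H_{ind}\le C\sqrt{\frac kd}+\varepsilon.$$

*Proof.* Put $M=\mathbb E[Z\mid D,Y]$. Let $q$ be the overlap of the whole space, and $q_\perp$ that of the coordinates $j>k$. By Lemma 2 and (2),

$$H_{ort}-H_{ind}=\mathbb E[\varphi(q_\perp)-\varphi(q)]+\varepsilon.$$

This settles $k=0$, so assume $k\ge1$. Up to a negligible $L^1$ error from truncating the overlaps at $1$,

$$q-q_\perp=\frac kd\Big(\frac1k\sum_{j\le k}M_j^2-\frac1{d-k}\sum_{j>k}M_j^2\Big).\tag{6}$$

Since $\mathbb EM_j^2\le1$, Lemma 5 gives the upper bound.

Extend $\varphi$ outside $[0,1]$ with slope $-1/\pi$, and smooth it at scale $\delta$ to obtain $\varphi_\delta$. Then $|\varphi-\varphi_\delta|\le C\sqrt\delta$, and

$$\varphi_\delta(q_\perp)-\varphi_\delta(q)=\omega(q,q_\perp)(q-q_\perp),$$

where $\omega\ge1/\pi$. The supremum and Lipschitz constant of $\omega$ are at most $C\delta^{-2}$. The indices $j\le k$ are exchangeable, as are the indices $j>k$. So (6) gives

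$$H_{ort}-H_{ind}=\frac kd\,\mathbb E\big[\omega(q,q_\perp)(M_1^2-M_d^2)\big]+\varepsilon.\tag{7}$$

Let $D'$ omit $b=\operatorname{sgn}Z_1$ from $D$, and let $M'=\mathbb E[Z\mid D',Y]$. Let $\omega'$ be $\omega$ evaluated at $\|M'\|^2/d$ and $\sum_{k<j<d}(M'_j)^2/(d-k)$, each truncated at $1$.

Lemma 1(a) gives $\omega'\approx\omega(q,q_\perp)$. By exchangeability of the indices $j>k$, it also shows that $\mathbb E(M_d-M'_d)^2$ is negligible. As $\mathbb EM_j^4\le3$, we may substitute $\omega'$ and $M'_d$ in (7).

Exchanging rows $1$ and $d$ of $U$ preserves the joint law and $\omega'$, and it exchanges $M'_1$ with $M'_d$. Also, $M'_1=\mathbb E[M_1\mid D',Y]$. Hence

$$\mathbb E\,\omega'\big(M_1^2-(M'_d)^2\big)=\mathbb E\,\omega'\big(M_1^2-(M'_1)^2\big)=\mathbb E\,\omega'(M_1-M'_1)^2\ge\tfrac1\pi\mathbb E(M_1-M'_1)^2.$$

To bound the last term, let $v=\mathbb E[b\mid D',Y]$ and $s=\mathbb E(1-|v|)$. Since $\Pr(|Z_1|\le s/2)\le s/2$,

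$$\mathbb E(M_1-M'_1)(b-v)=\mathbb EZ_1(b-v)\ge\mathbb E|Z_1|(1-|v|)\ge s^2/4.$$

Together with $\mathbb E(b-v)^2\le2s$, the Cauchy–Schwarz inequality gives $\mathbb E(M_1-M'_1)^2\ge s^3/32$. Symmetry between coordinates $1$ and $k+1$ under $D'$ gives

$$H_{ort}\le H(b\mid D',Y)\le h_2(s/2)\le Cs^{3/4}.$$

Thus $H_{ort}-H_{ind}\ge c\frac kdH_{ort}^4-\varepsilon$. In particular $H_{ort}\ge H_{ind}-\varepsilon$, and the lower bound follows. $\square$

**Theorem 2.** *Let $N\le d$ and $K=NL$. For any $\mu$, put*

$$\alpha=\frac Nd,\qquad\eta=\frac{\mathcal H_{1,2K}-\mathcal H_{1,K}}K,\qquad\Delta=\frac{\mathcal H_{N,K}-\mathcal H_{1,K}}K.$$

*Then*

$$c\alpha\eta^4-CN^{-c}\ \le\ \Delta\ \le\ \min\big\{2\eta,\ C\sqrt\alpha+CN^{-c}\big\}.$$

*Proof.* The increments of $\mathcal H_{1,K}$ in $K$ are nonincreasing, by exchangeability and because conditioning reduces entropy. Each SBLSH projection vector is marginally uniform. So each SBLSH bit has entropy at most $\eta$ given $2K$ independent SRP-LSH bits. Hence $\mathcal H_{N,K}\le\mathcal H_{1,2K}+\eta K$, which says $\Delta\le2\eta$.

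Next, start from $K$ SRP-LSH hyperplanes in $L$ groups. In each group, for $k=0,\dots,\lfloor(1-\delta)N\rfloor$, replace one independent hyperplane by row $k+1$ of that group's Haar matrix. Each step changes the code entropy given $Y$ by the quantity $H_{ort}-H_{ind}$ of Lemma 6. Here $S$ consists of the retained hyperplanes not drawn from this matrix, together with their bits.

The final code differs from an SBLSH code in at most $\delta K$ positions. By (1),

$$K\Delta=\sum_{\text{steps}}(H_{ort}-H_{ind})+\varepsilon K.\tag{8}$$

This proves the second upper bound.

Every term in (8) is at least $-\varepsilon$. So every intermediate code has entropy at most $\mathcal H_{N,K}+\varepsilon K$ given $Y$. At any step, append $2K$ new SRP-LSH bits to the retained bits. Subadditivity and (1) give

$$\mathcal H_{1,2K}\le\mathcal H_{N,K}+2KH_{ind}+\varepsilon K,$$

that is, $H_{ind}\ge(\eta-\Delta)/2-\varepsilon$.

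If $\Delta\ge\eta/2$, the lower bound already holds, because $\alpha\le1$ and $\eta\le\log2$. Otherwise $H_{ind}\ge\eta/4-\varepsilon$ at every step. The values $k/d$ sum to at least $c\alpha K$, so Lemma 6 and (8) finish the proof. $\square$

**Corollary 3.** *Along any sequence of instances with $N\to\infty$, we have $\liminf\Delta\ge0$. Moreover, $\liminf\Delta>0$ if and only if $\liminf\alpha>0$ and $\liminf\eta>0$.*

## 3 Two Cases without an Error Term

### 3.1 Uniform Data

Let $\mu$ be uniform and $K\le d$, so that $\mathcal H_{K,K}=K\log2$. For SRP-LSH with unit normals $w_j$ and bits $b_j$, put $A=\sum_{j\le k}\langle w_{k+1},w_j\rangle b_j$, where $1\le k<K$. The arcsine formula gives $\mathbb Eb_{k+1}A\ge2k/(\pi d)$. Also $\mathbb EA^2\le(k+k^2/d)/d\le2k/d$.

By the Cauchy–Schwarz inequality, the conditional mean $v$ of $b_{k+1}$ given the hyperplanes and the earlier bits has $\mathbb Ev^2\ge2k/(\pi^2d)$. Pinsker's inequality and the chain rule then give

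$$\mathcal H_{K,K}-\mathcal H_{1,K}\ge\frac{K(K-1)}{2\pi^2d}.$$

Taking $K=d$ shows that the constant gain per bit in Corollary 3 does occur.

### 3.2 Depth Two

Let $\mu$ be arbitrary, and let $\nu$ be the law of the direction of $X$ after projection to a uniformly random plane. Let $f(\theta)$ be the mean of $-\nu(J)\log\nu(J)$ over the plane and a uniformly placed arc $J$ of length $\theta$. Two randomly rotated hyperplanes through the origin, at angle $\theta\le\pi/2$, have code entropy $2f(\theta)+2f(\pi-\theta)$.

Two quarter circles that overlap in length $\theta$ have a union of length $\pi-\theta$. Concavity of $-x\log x$ therefore gives $f(\theta)+f(\pi-\theta)\le2f(\pi/2)$. So the right angle is exactly optimal. Conditioning as in Corollary 1 gives $\mathcal H_{2,K}\ge\mathcal H_{1,K}$ for every $\mu$ and every even $K$.

## 4 Relations to Other Work

Earlier analyses of orthogonal sign projections concern pairs of points. Ji et al. [8] and Choromanski et al. [3] compare mean squared errors, and Laarhoven [10] computes collision exponents. Lin et al. [11] prove concentration for orthogonal sampling of functions of one projection. Balanced and uncorrelated bits are a design goal in data-dependent hashing [17], and Ishikawa et al. [7] compute the code entropy for two-dimensional Gaussian data.

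The code entropy is also the mutual information of noiseless one-bit sensing. Barbier et al. [1] determine its limit for matrices with independent entries and product priors. Kabashima [9] and Reeves [15] propose formulas for rotation-invariant matrices, which make Theorem 1 plausible when $N$ is proportional to $d$. We do not use these formulas. Zhang et al. [18] study estimation algorithms for such matrices.

The closest work on the design question is that of Ma, Xu and Maleki [12]. They find that flatter spectra improve one-bit recovery, as measured by the state evolution of expectation propagation. Their signals have independent entries, and their matrices are tall and Haar invariant on both sides. Theorem 1 concerns the information itself. It allows every data distribution and every Gram matrix, including singular ones, and it holds uniformly over $d\ge N$. We know of no earlier optimality theorem of this generality.

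Several ingredients are borrowed. Weak side information is a standard way to concentrate overlaps [1, 13]. Lemma 2 is a conditional central limit argument in the manner of Diaconis and Freedman [4], and Reeves and Pfister [16] use such arguments to evaluate information increments. The estimate $u$ in Lemma 3 plays the role of the extrinsic estimate in expectation propagation, although here it is obtained by symmetry.

## 5 Discussion

The exponent $c$ produced by the proofs is small, and we have not optimized it. Theorems 1 and 2 are therefore asymptotic in the depth and give no useful numerical bound for short codes. For a database of $n$ items the entropy is at most $\log n$. The natural regime is thus $K=O(\log n)$, which is the usual key length of a hash table.

Obliviousness is needed in Theorem 1. If $\mu$ is uniform on a sufficiently small cap, a Super-Bit has almost no entropy. In contrast, $N\le d-1$ orthogonal hyperplanes through the origin and the center of the cap give $N\log2$.

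## 6 Conclusion and Future Work

Among oblivious arrangements of $N\le d$ hyperplanes, one Super-Bit has the largest code entropy up to $o(N)$, simultaneously for all data distributions. Its advantage over SRP-LSH is linear in the code length exactly when $\alpha$ and $\eta$ stay bounded away from zero.

Two questions remain open. We do not know whether $\mathcal H_{N,K}\ge\mathcal H_{1,K}$ holds without an error term at every depth. For $K=Ld$ with $L\ge2$, we do not know whether independent Super-Bits remain optimal when all $K$ hyperplanes may be chosen jointly.
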